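# A Short Convergence Proof for a Corrected Nonmonotone Filter Method for Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Guo state that, under their smoothness, boundedness and multiplier assumptions, every nonterminating run of their nonmonotone filter method for minimax problems has a KKT accumulation point. With the acceptance test as printed this is false: on a pair of cubic polynomials the method cycles, even with BFGS updates. We prove the stated conclusion, under the same assumptions and with the restoration step fully specified, provided that each pair stored in the filter is eventually enforced. The delay may be arbitrarily long. The proof uses one fixed scale of the trust-region radius and needs no preliminary proof of convergence to feasibility. It also shows that the uncorrected test can fail only through infinitely many filter updates whose constraint violations stay away from zero.

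**Keywords:** Minimax Problem, Filter Methods, Nonmonotone Acceptance, Trust Region, Global Convergence

## 1. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. We study the problem

$$\min_{x\in\mathbb R^n}\ \max_{1\le i\le m}f_i(x). \tag{1}$$

With $z=(x,t)$ and $h_i(z)=f_i(x)-t$, it takes the smooth form

$$\min\ t\quad\text{s.t.}\quad h(z)\le0. \tag{2}$$

A feasible $z$ is a KKT point of (2) if some $\lambda\ge0$ satisfies $\sum_i\lambda_i=1$, $\sum_i\lambda_i\nabla f_i(x)=0$ and $\lambda^Th(z)=0$.

Zhao and Guo [1] apply to (2) the filter-SQP method of Fletcher, Leyffer and Toint [2], in the Lagrangian form of Ulbrich [3], with a nonmonotone test motivated by Su and Pu [4]. Their main theorem asserts that, under assumptions A1–A4 below, a nonterminating run has a KKT accumulation point.

That statement cannot be proved literally. The printed test compares a trial point only with a few recent iterates, and the example in Section 5 shows that it permits a cycle. The proof of Lemma 8 in [1] presupposes that old filter pairs still restrict later iterates. We therefore keep the nonmonotone test and require that **each stored pair is enforced, with the ordinary filter test, from some iteration on**. With this correction and the conventions in Section 2, we obtain the full conclusion under A1–A4. Backing a nonmonotone test by an ordinary filter is an idea already used by Shen, Leyffer and Fletcher [5].

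The proofs in [1–3] first establish convergence to feasibility along a subsequence. They then find an interval of good radii whose endpoints move with the iteration, and examine it separately for finitely and infinitely many filter updates. The nonmonotone terms cost [1] a further induction on weighted sums. The funnel analysis in [6] also begins with feasibility. The general theories in [7,8] start from efficiency conditions on the step, which must then be verified for the method at hand.

Our proof fixes one radius $\delta$ and one threshold $\varepsilon$ for the whole run. If there is no KKT accumulation point, no pair with violation below $\varepsilon$ ever enters the filter. Hence the filter is updated only finitely often, and afterwards every step gains a fixed amount, which is impossible.

Several ingredients are known. The Taylor estimates, the comparison of powers of the radius, the halving argument and the fact that a filter cannot accumulate at positive violation go back to [2,3]. That no filter update occurs near a feasible nonstationary point is central to [7,8]. The function $\omega$ below is of Topkis–Veinott type [9]. Our contributions are the fixed-threshold argument and the counterexample. The only results used without proof are Taylor's theorem, elementary compactness facts and the optimality conditions for linear and convex quadratic programs.

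Write $e=(1,\dots,1)^T$ and $s=(s^x,s^t)$. Let $A(z)$ be the Jacobian of $h$, whose last column is $-e$, and put $h_k=h(z_k)$, $A_k=A(z_k)$. For a symmetric matrix $H_k$ and any fixed norm, the SQP subproblem is

$$\min\ q_k(s)=s^t+\tfrac12s^TH_ks\quad\text{s.t.}\quad h_k+A_ks\le0,\quad\|s\|\le\Delta. \tag{3}$$

Section 2 states the method, and Section 3 gives the assumptions and two elementary lemmas. Section 4 analyzes a single iteration. Section 5 contains the theorem and the counterexample.

## 2. Algorithm

**Definition 1** ([1,3]). The Lagrangian and the constraint violation are

$$l(z,\lambda)=t+\lambda^Th(z),\qquad\theta(z,\lambda)=\|h(z)^+\|_2^2+(\lambda^Th(z))^2.$$

Their values at $(z_k,\lambda_k)$ form the pair $(\theta_k,l_k)$. For a solution $s$ of (3) with multiplier estimate $\lambda_k(s)$, their values at $(z_k+s,\lambda_k(s))$ form the *trial pair* $(\theta_k(s),l_k(s))$.

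**Definition 2.** A pair $(\theta,l)$ is *acceptable to* $(\theta',l')$ if

$$\theta\le\beta\theta'\quad\text{or}\quad l+\gamma\theta\le l'. \tag{4}$$

Fix an integer $M\ge1$, window lengths $1\le m(k)\le\min\{k+1,M\}$, and weights $\xi_{k,r}\ge0$ with $\sum_{r=0}^{m(k)-1}\xi_{k,r}=1$. The nonmonotone *reference pair* is

$$\tilde\theta_k=\max_{0\le r<m(k)}\theta_{k-r},\qquad\tilde l_k=\max\Big\{l_k,\ \sum_{r=0}^{m(k)-1}\xi_{k,r}l_{k-r}\Big\}.$$

The convergence proof uses only one property of this pair:

$$l_k\le\tilde l_k\le\max_{0\le r<m(k)}l_{k-r}. \tag{5}$$

**Definition 3** ([1,3]). The predicted reduction is $p_k(s)=-q_k(s)+\lambda_k^Th_k$. The switching condition and the decrease condition are

$$p_k(s)\ge\kappa_\theta\theta_k^{1/2}, \tag{6}$$

$$\tilde l_k-l_k(s)\ge\sigma p_k(s). \tag{7}$$

The filter $\mathcal F_k$ is the set of pairs stored before iteration $k$. A subset $\mathcal G_k\subseteq\mathcal F_k$ is enforced during that iteration.

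**Step 0.** Choose $0<\gamma<\beta<1$, $\sigma,\zeta\in(0,1)$, $\kappa_\Delta,\kappa_\theta,\Delta_{\min}>0$ and $\mathrm{tol}\ge0$. Choose $z_0$, $\lambda_0$, $H_0$, $\Delta\ge\Delta_{\min}$, and a finite, possibly empty, set $\mathcal F_0$ of pairs with $\theta>0$. Set $k=0$.

**Step 1** (restoration). If (3) is infeasible or $\theta_k^{1/2}>\kappa_\Delta\Delta^{1+\zeta}$, put $z_{k+1}=(x_k,\max_if_i(x_k))$, choose $\lambda_{k+1}\ge0$ with $\lambda_{k+1}^Th_{k+1}=0$, call the iteration *h-type*, and go to Step 5.

**Step 2.** Compute a global solution $s$ of (3) and an estimate $\lambda_k(s)$. Stop if $\|s\|\le\mathrm{tol}$.

**Step 3.** Unless the trial pair is acceptable to $(\tilde\theta_k,\tilde l_k)$ and to every pair in $\mathcal G_k$, halve $\Delta$ and return to Step 1.

**Step 4.** If (6) holds and (7) fails, halve $\Delta$ and return to Step 1. Otherwise put $s_k=s$, $z_{k+1}=z_k+s$ and $\lambda_{k+1}=\lambda_k(s)$. Call the iteration *f-type* if (6) holds and *h-type* if it does not.

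**Step 5.** Put $\mathcal F_{k+1}=\mathcal F_k\cup\{(\theta_k,l_k)\}$ after an h-type iteration and $\mathcal F_{k+1}=\mathcal F_k$ otherwise. Choose $H_{k+1}$ and $\Delta\ge\Delta_{\min}$, increase $k$, and return to Step 1.

Let $\mathcal H$ be the set of h-type iterations. The test printed in [1] is the case $\mathcal G_k=\emptyset$. Our correction is the following condition.

**(F)** For each $j\in\mathcal H$, the pair $(\theta_j,l_j)$ belongs to $\mathcal G_k$ for all sufficiently large $k$.

For instance, one may enforce a stored pair once it has left the window. One may also take $\mathcal G_k=\mathcal F_k$, in which case discarding dominated pairs changes nothing.

**Remark** (conventions). Some details of [1] are misprinted or left open. We settle them as follows.

- The plus sign in $l$ and the factor $\sigma$ in (7) are those used in Lemma 6 of [1] and its proof. Step 4 follows the definition of an h-type iteration in [1].
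- Windows consist of consecutive iterates, as in Lemma 3 of [1]. An empty window is read as the current pair alone.
- The proof of Theorem 1 in [1] uses global solutions of (3) and an initial radius $\Delta\ge\Delta_{\min}>0$ in each iteration. We state both explicitly.
- No multiplier is assigned after restoration in [1], and keeping the old one could make restoration repeat forever. Our choice gives $\theta_{k+1}=0$.
- We take $\zeta\in(0,1)$, as in Step 0 of [1]. The value $\zeta=1$, allowed in two displays there, is covered neither by the argument in [1] nor by ours.

## 3. Basic Assumptions and Lemmas

The following assumptions, those of [1], are in force throughout.

**A1.** The iterates $z_k$ lie in a compact convex set $\Omega$.

**A2.** Each $f_i$ is of class $C^2$.

**A3.** The sequence $\{H_k\}$ is bounded.

**A4.** For some constants $M_y,M_L$, every multiplier estimate satisfies

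$$0\le\lambda_k(s)_i\le M_y,\qquad|\lambda_k(s)_i\,h_i(z_k+s)|\le M_L\Delta^2\qquad(1\le i\le m).$$

The pairs $(\theta_k,l_k)$ are then bounded, since a restoration produces the pair $(0,t_{k+1})$ and all other multipliers are bounded. Constants in $O(\cdot)$ will be independent of $k$.

Define

$$\omega(z)=\max_{\|d\|\le1}\ \min\Big\{-d^t,\ -\max_i\big(h(z)+A(z)d\big)_i\Big\}.$$

This function is continuous, being the maximum of a jointly continuous function over a fixed compact set.

**Lemma 1.** *If $z$ is feasible and is not a KKT point, then $\omega(z)>0$.*

**Proof.** The KKT conditions at $z$ are the conditions for $d=0$ to solve the linear program $\min\{d^t:h(z)+A(z)d\le0\}$. So this program has a feasible $d$ with $d^t<0$. As $0$ is also feasible, we may shrink $d$ until $d'=(d^x,d^t/2)$ has norm at most 1. The last column of $A$ is $-e$, so $h(z)+A(z)d'\le(d^t/2)e$. Thus $\omega(z)\ge-d^t/2>0$. ∎

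**Lemma 2.** *Every filter pair has $\theta>0$. Moreover, for $\Delta\le1$, a solution $s$ of (3) satisfies*

$$\theta_k(s)=O(\Delta^4),\qquad l_k-l_k(s)=p_k(s)+O(\Delta^2). \tag{8}$$

**Proof.** If $\theta_k=0$, then $0$ is feasible for (3) and $\lambda_k^Th_k=0$. So there is no restoration, and $p_k(s)\ge0$ gives (6). Hence $k\notin\mathcal H$.

Taylor's theorem and $h_k+A_ks\le0$ give $\|h(z_k+s)^+\|_2=O(\Delta^2)$, while A4 gives $\lambda_k(s)^Th(z_k+s)=O(\Delta^2)$. This proves the first estimate. The second follows from

$$l_k-l_k(s)-p_k(s)=\tfrac12s^TH_ks-\lambda_k(s)^Th(z_k+s).\qquad∎$$

## 4. Well Definedness of the Algorithm

**Lemma 3.** *Let $c>0$. For all sufficiently small $\delta>0$, the following holds with $\varepsilon=\delta^{3+\zeta}$ and for every $k$. If*

$$\omega(z_k)\ge c,\qquad\theta_k<\varepsilon,\qquad\theta\ge\varepsilon\ \text{ for all }(\theta,l)\in\mathcal F_k,$$

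*then iteration $k$ either stops the algorithm or ends as an f-type iteration with $p_k(s_k)\ge c\delta/2$.*

**Proof.** Take $\delta\le\min\{1/2,\Delta_{\min}\}$. Since $0<\zeta<1$, we have

$$\delta^4=o(\varepsilon),\qquad\varepsilon^{1/2}=o(\delta^{1+\zeta}),\qquad\varepsilon^{1/2}=o(\delta).$$

These relations make each inequality below valid for small $\delta$, uniformly in $k$.

*No radius $\Delta\ge\delta$ yields an h-type iteration.* Let $d$ attain $\omega(z_k)$. From $\theta_k<\varepsilon$ we get $h_k\le\varepsilon^{1/2}e$ and $|\lambda_k^Th_k|\le\varepsilon^{1/2}$. Hence

$$h_k+A_k(\delta d)=(1-\delta)h_k+\delta(h_k+A_kd)\le(\varepsilon^{1/2}-c\delta)e\le0,$$

so $\delta d$ is feasible for (3). Also $\theta_k^{1/2}\le\kappa_\Delta\delta^{1+\zeta}$, so there is no restoration. Comparing the solution $s$ with $\delta d$ gives

$$p_k(s)\ge c\delta-O(\delta^2)-\varepsilon^{1/2}\ge c\delta/2\ge\kappa_\theta\theta_k^{1/2}. \tag{9}$$

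In particular, (6) holds.

*No radius $\Delta\in[\delta,2\delta)$ is rejected.* By (8), $\theta_k(s)=O(\delta^4)\le\beta\varepsilon$, so the trial pair is acceptable to all of $\mathcal F_k$. By (5), (8) and (9),

$$\tilde l_k-l_k(s)\ge p_k(s)-O(\delta^2)\ge\sigma p_k(s)\ge\gamma\theta_k(s).$$

This gives both (7) and acceptability to the reference pair.

The radius starts at or above $\delta$, and halving cannot jump over $[\delta,2\delta)$. The iteration therefore ends at some $\Delta\ge\delta$, where (9) applies. ∎

**Lemma 4.** *If iteration $k$ halves the radius infinitely often, then $z_k$ is a KKT point.*

**Proof.** Since $\Delta\to0$ without a restoration, $\theta_k=0$, so $z_k$ is feasible. If it were not a KKT point, Lemmas 1 and 2 would let us apply Lemma 3 with $c=\omega(z_k)$ and small $\delta$. The iteration would then end. ∎

We regard a run that stays in iteration $k$ forever as converging to $z_k$. This case does not arise when $H_k$ is positive definite, because $s=0$ is then the only solution of (3) at a KKT point.

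## 5. Global Convergence

**Theorem 1.** *Let A1–A4 hold, and suppose that the algorithm of Section 2 does not terminate.*

*(a) For any choice of the sets $\mathcal G_k$, including $\mathcal G_k=\emptyset$, either some accumulation point of $\{z_k\}$ is a KKT point of (2), or $\mathcal H$ is infinite and $\inf_{k\in\mathcal H}\theta_k>0$.*

*(b) If (F) holds, some accumulation point of $\{z_k\}$ is a KKT point of (2).*

**Proof.** By Lemma 4 we may assume that there are infinitely many iterations. Suppose that no accumulation point is a KKT point.

(a) There are $c>0$ and $K$ such that

$$k\ge K\ \text{ and }\ \theta_k<c\quad\Longrightarrow\quad\omega(z_k)\ge c. \tag{10}$$

Otherwise a subsequence would converge to a feasible point with $\omega\le0$, contrary to Lemma 1.

Fix $\delta$ so small that Lemma 3 applies, that $\varepsilon=\delta^{3+\zeta}\le c$, and that all pairs in the finite set $\mathcal F_K$ have $\theta\ge\varepsilon$. The last requirement can be met by Lemma 2. Let $k\ge K$, and assume inductively that all pairs in $\mathcal F_k$ have $\theta\ge\varepsilon$.

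- If $\theta_k<\varepsilon$, then by (10) and Lemma 3 the iteration is f-type, stores nothing, and has $p_k(s_k)\ge c\delta/2$.
- If $\theta_k\ge\varepsilon$, the iteration either stores a pair with $\theta\ge\varepsilon$, or is f-type and has $p_k(s_k)\ge\kappa_\theta\varepsilon^{1/2}$ by (6).

Thus $\theta_k\ge\varepsilon$ for all $k\in\mathcal H$. Moreover, by (7), every f-type iteration $k\ge K$ satisfies

$$l_{k+1}\le\tilde l_k-\eta,\qquad\eta=\sigma\min\{c\delta/2,\ \kappa_\theta\varepsilon^{1/2}\}>0.$$

If $\mathcal H$ were finite, this would hold for all large $k$. By (5) and $m(k)\le M$, the finite number $L=\limsup l_k$ would satisfy $L\le L-\eta$. So $\mathcal H$ is infinite.

(b) By (a), the bounded pairs $(\theta_k,l_k)$ converge along some infinite set $S\subseteq\mathcal H$ to a pair $(\theta_*,l_*)$ with $\theta_*>0$. Fix $j\in S$. For large $k\in S$, the pair $(\theta_k,l_k)$ was not produced by restoration, because $\theta_k>0$. It therefore passed Step 3 of iteration $k-1$, and by (F) it is acceptable to $(\theta_j,l_j)$.

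Relation (4) defines a closed subset of $\mathbb R^4$. Letting first $k\to\infty$ and then $j\to\infty$ in $S$, we obtain

$$\theta_*\le\beta\theta_*\quad\text{or}\quad l_*+\gamma\theta_*\le l_*.$$

Both contradict $\theta_*>0$. ∎

The proof is now complete. The following example shows that (F) cannot simply be dropped from part (b).

**Example** (a cycle for the printed test). Let $n=1$, $m=2$ and

$$f_1(x)=-3+3x+12x^2-7x^3,\qquad f_2(x)=3-3x-6x^2+5x^3.$$

Put $P=(0,-1)$, $Q=(1,0)$ and $u=Q-P=(1,1)$. Then

$$h(P)=\begin{pmatrix}-2\\4\end{pmatrix},\quad A(P)=\begin{pmatrix}3&-1\\-3&-1\end{pmatrix},\quad h(Q)=\begin{pmatrix}5\\-1\end{pmatrix},\quad A(Q)=\begin{pmatrix}6&-1\\0&-1\end{pmatrix}.$$

Take $\mathcal F_0=\mathcal G_k=\emptyset$, $\beta=0.9$, $\gamma=0.01$, $\kappa_\theta=\kappa_\Delta=\Delta_{\min}=1$ and $\mathrm{tol}<1$. Start each iteration with $\Delta=10$, in the Euclidean or maximum norm. Let $z_0=P$, $\lambda_0=(0,1)$ and

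$$H_0=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad H_k=\begin{pmatrix}4&-1\\-1&1\end{pmatrix}\quad(k\ge1).$$

The run is as follows.

| $k$ | $z_k$ | $\lambda_k$ | $(\theta_k,l_k)$ | $s_k$ | $H_ks_k$ | $p_k(s_k)$ |
|---|---|---|---|---|---|---|
| $0$ | $P$ | $(0,1)$ | $(32,3)$ | $u$ | $(1,0)$ | $5/2$ |
| $1$ | $Q$ | $(1/3,2/3)$ | $(26,1)$ | $-u$ | $(-3,0)$ | $1/2$ |
| $2,4,\dots$ | $P$ | $(1/2,1/2)$ | $(17,0)$ | $u$ | $(3,0)$ | $-3/2$ |
| $3,5,\dots$ | $Q$ | $(0,1)$ | $(26,-1)$ | $-u$ | $(-3,0)$ | $-3/2$ |

Every row satisfies

$$h_k+A_ks_k=0,\qquad(0,1)^T+H_ks_k+A_k^T\lambda_{k+1}=0.$$

Since $H_k$ is positive definite, $s_k$ is the unique solution of (3), and $\lambda_{k+1}$ is its multiplier. There is no restoration, because $\theta_k^{1/2}<10$. Each trial pair is acceptable to the current pair, since

$$26\le32\beta,\qquad17\le26\beta,\qquad-1+26\gamma\le0.$$

It is therefore acceptable to the reference pair, whatever the windows and weights. Condition (6) always fails, so every step is accepted as h-type.

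Assumptions A1–A4 hold, yet both accumulation points $P$ and $Q$ are infeasible. Nor are $x=0$ and $x=1$ stationary for (1): the objective has derivatives $-3$ and $6$ there. Hence Lemma 8 and Theorem 1 of [1] fail for the printed test.

**Remark.** The failure persists under other readings of [1].

1. The matrices above are those of Powell's damped BFGS update, which [1] prescribes. The gradient of the Lagrangian changes by $y_k=\pm(3,0)$ along $s_k=\pm u$. Since $s_k^Ty_k=3\ge s_k^TH_ks_k$, there is no damping. The update sends $H_0$ to $H_1$ and then leaves $H_1$ fixed.

2. One might enforce the old *reference* pairs $(\tilde\theta_j,\tilde l_j)$, $j\in\mathcal H$, as the proof of Lemma 8 in [1] suggests. Take $m(0)=m(1)=1$, and $m(k)=2$ with equal weights afterwards. Then $\tilde\theta_j\ge26$ and $\tilde l_j\ge-1/2$ for all $j$. Both $(17,0)$ and $(26,-1)$ are acceptable to all these pairs, so the run is unchanged.

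3. With the misprinted sign $l=t-\lambda^Th$, take $f_1=-3+3x+9x^2-5x^3$, $f_2=3-3x-9x^2+7x^3$, $z_0=(0,-2)$, $\lambda_0=(1/2,1/2)$ and $H_k=\begin{pmatrix}7&-2\\-2&1\end{pmatrix}$. The same checks give an h-type cycle between the infeasible points $(0,-2)$ and $(1,0)$, with pairs $(29,-4)$ and $(20,2)$.
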